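# Threshold Scheduling over Very Noisy Channels: A Polylogarithmic Cost Law for Mean-Field Games of Scalar Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what a threshold scheduler is worth when the channel behind it is almost useless. We use the loop of Aggarwal, Zaman and Başar: a symmetric innovation threshold, a predictive encoder, a Gaussian channel with noise variance $\sigma^2$, and a decoder that outputs the exact conditional mean at transmission times. For a scalar integrator with unit Gaussian disturbances and a unit-gain linear encoder, transmitting at every step gives a mean-square error of about $\sigma$. We prove that, for large $\sigma$, a suitable constant threshold lowers the error to at most $2(\log\sigma)^{12}$, and that no threshold lowers it below $c(\log\sigma)^{1/8}$. The gain comes from an instability of the decoder's posterior, which makes the transmission times reveal the sign of the error. It also stabilizes a scalar plant with pole modulus $|a|$ slightly above one at a signal-to-noise ratio of $\exp(-(|a|-1)^{-1/8})$, against the limit $a^2-1$ for uninterrupted transmission. For the consensus game of integrators with zero-mean initial states, we obtain a mean-field equilibrium whose cost at the best threshold is polylogarithmic in $\sigma$.

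## I. Introduction

A scheduler is usually placed in a control loop to save communication, at some cost in performance. Aggarwal, Zaman and Başar [1] study a mean-field game in which each agent's scheduler opens an Additive White Gaussian Noise (AWGN) channel only when the innovation exceeds a threshold. Their simulations show the expected trade-off: the cost rises with the threshold.

In this paper, we keep their loop unchanged and ask how its best achievable cost grows with the channel noise. The transmission times reach the decoder without noise, so they could help. However, the threshold test is even in the innovation. It reports that the error is large, but not in which direction, and sending the direction reliably over a very noisy channel is expensive. This suggests that the scheduler gains little. We show that for scalar plants near the stability boundary the gain is exponential.

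**Related Work:** Over a noiseless channel, symmetric thresholds are optimal in several scalar problems, and silence does not move the conditional mean [2], [3], [4]. Over an AWGN channel used at every step, a scalar plant with pole $a$ and unit disturbances can be tracked with mean-square error $D$ only if the signal-to-noise ratio (SNR) is at least $a^2-1+1/D$ [5]. See [6] for the stabilization limit $a^2-1$.

The closest work is by Gao, Akyol and Başar [7], who observe that threshold information can be worth more than a noisy transmission. Their source is memoryless, and its sign travels over a separate noiseless channel. The event-triggered schemes of [8], [9] also use timing, with the sign carried in an error-free packet. Other works design a code for free symbols or for transmission times [10], [11]. Indeed, one freely designed bit per step stabilizes any scalar plant with $|a|<2$ [12]. The loop of [1] has neither a sign channel nor a timing code, and to our knowledge its behavior at low SNR has not been studied.

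**Contribution:** All results concern scalar plants with unit Gaussian disturbances and the exact conditional-mean decoder. Let $L=\log\sigma$.

1. For the linear encoder, large $\sigma$ and $\big||a|-1\big|\le L^{-8}$, the threshold $L^6$ gives $D\le 2L^{12}$ (Theorem 1). Hence weakly unstable plants can be stabilized at an SNR that vanishes faster than every power of $|a|-1$.
2. For $1\le|a|\le2$, every threshold and every encoder, error $D$ requires an SNR of at least $\exp(-C(1+D)^8)$ (Theorem 2). The polylogarithmic form of Theorem 1 therefore cannot be improved, although our exponents do not match.
3. For integrators with the linear encoder and zero-mean initial states, there is an equilibrium whose cost is of order $\sigma$ at threshold zero and polylogarithmic in $\sigma$ at the best threshold (Theorem 3).

Section II describes the loop. Section III bounds its estimation error, Section IV applies the bounds to the game, and Section V concludes.

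**Notations:** The letters $c,C$ without subscripts denote positive universal constants, which may change from line to line. Constants in $O(\cdot)$ are also universal in Section III. The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

## II. Problem Formulation

Consider $N$ agents with independent initial states and noises. Each has a type $(a,b,Q,R)$ from a finite set, with $b\ne0$ and $Q,R>0$. Dropping the agent's index, the dynamics are
$$X_{k+1}=aX_k+bU_k+W_k,$$
where $X_0$ is a zero-mean Gaussian variable, independent of the i.i.d. standard normal sequence $W_k$. Agent $i$ minimizes
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Big[Q\Big(X^i_k-\frac1N\sum_{j}X^j_k\Big)^2+R(U_k^i)^2\Big].\tag{1}$$
The loop has the four blocks of [1].

- **Scheduler.** Put $\delta_0=X_0$ and $\gamma_0=1$. For $k\ge1$, put $\delta_k=X_k-aY_{k-1}-bU_{k-1}$ and $\gamma_k=\mathbf 1\{|\delta_k|\ge\theta\}$. In the notation of [1], $\theta=\sqrt{\alpha/S}$.
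- **Encoder and channel.** If $\gamma_k=1$, the decoder receives $d_k=c_k+v_k$, where the $v_k$ are independent $\mathcal N(0,\sigma^2)$ noises. The input $c_k$ is a function of $\delta_0,\dots,\delta_k$ and the past channel outputs. The *linear encoder* is $c_k=\delta_k$.
- **Decoder.** Its information $\mathcal F_k$ is generated by $(\gamma_j,\gamma_jd_j)_{j\le k}$. It outputs $Y_k=\mathbb E[X_k\mid\mathcal F_k]$ if $\gamma_k=1$, and $Y_k=aY_{k-1}+bU_{k-1}$ otherwise.
- **Controller.** The input $U_k$ is a function of $Y_0,\dots,Y_k$ and the past inputs.

The error $e_k=X_k-Y_k$ satisfies
$$\delta_{k+1}=ae_k+W_k,\qquad e_k=\delta_k-r_k,\qquad r_k=\gamma_k\,\mathbb E[\delta_k\mid\mathcal F_k].\tag{2}$$
This recursion does not involve the control. Multiplying the signals at time $k$ by $(-1)^k$ replaces $a$ by $-a$, so the proofs take $a>0$. Define the mean-square error and the SNR by
$$D=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E e_k^2,\qquad \rho=\limsup_{T\to\infty}\frac1{T\sigma^2}\sum_{k<T}\mathbb E[\gamma_kc_k^2].$$

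For $\theta=0$ and the linear encoder, the decoder is a Kalman filter, and $D=\sigma^2(a^2D+1)/(\sigma^2+a^2D+1)$. If $|a|\ge1$, this gives $D^2+D\ge\sigma^2$, with equality when $|a|=1$. Our benchmark is therefore
$$D\ge\sigma-\tfrac12\qquad(\theta=0,\ |a|\ge1).\tag{3}$$

## III. Estimation over a Very Noisy Channel

We first describe the mechanism informally. At the first transmission after a silence, the posterior consists of two lumps, near $+\theta$ and $-\theta$. If their masses differ appreciably, the conditional mean moves the scheduler's silent window over the heavier lump. The next scheduling decision then reveals the sign.

If the masses are almost equal, the window moves only slightly and cuts into the heavier lump. A further transmission removes that part of the posterior. This reverses the imbalance and enlarges it, because the lumps are far apart. The channel only has to supply a tiny random perturbation for this instability to amplify.

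Subsections A–C make this precise under the following assumption.

**Assumption 1.** The encoder is linear, $\sigma$ exceeds a sufficiently large universal constant $\sigma_0$, $\theta=L^6$, and $\big||a|-1\big|\le L^{-8}$, where $L=\log\sigma$.

### A. The Posterior During a Burst

A *burst* is a maximal run of transmissions. Fix $k\ge1$, and condition on $\mathcal F_{k-1}$ and on $\{\gamma_{k-1}=0,\gamma_k=1\}$. Let $\ell$ be the length of the burst that starts at $k$. All estimates below are uniform in the conditioning. Define
$$\xi_s=\delta_k+\sum_{j=1}^sa^{-j}W_{k+j-1},\qquad m_s=\sum_{j=0}^sa^{-j}r_{k+j},\qquad\theta_s=a^{-s}\theta,$$
with $m_{-1}=0$, and let $\iota$ be the sign of $\xi_0$. By (2), $\delta_{k+s}=a^s(\xi_s-m_{s-1})$.

Given $\iota$, the overshoot $|\xi_0|-\theta\ge0$ is stochastically dominated by $1+|Z|$. To see this, condition also on $e_{k-1}\in(-\theta,\theta)$. The overshoot then has the law of $Z-x$ given $Z\ge x$, for some $x\ge-1$. For $x\ge0$ this law is dominated by that of $|Z|$, by log-concavity of $\bar\Phi$. For $x<0$, the variable $Z$ given $Z\ge x$ is itself dominated by $|Z|$.

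During the burst, the channel outputs determine, and are determined by, the variables $z_s=a^s\xi_s+v_{k+s}$. For a *fixed* sequence $z$, define recursively
$$A_s=\{|\xi_j-m_{j-1}(z)|\ge\theta_j,\ 1\le j\le s\},\qquad \Lambda_s=\exp\Big(\sigma^{-2}\sum_{j=0}^s\big(a^jz_j\xi_j-\tfrac12a^{2j}\xi_j^2\big)\Big),$$
$$m_s(z)=\frac{\mathbb E[\xi_s\Lambda_s;A_s]}{\mathbb E[\Lambda_s;A_s]}.\tag{4}$$
By Bayes' rule, on $\{\ell>s\}$ the variable $m_s$ equals this function of the observed $z$. Moreover,
$$\mathbb P(\ell>s,\ z\in\mathcal S)=\int_{\mathcal S}\mathbb E[\Lambda_s;A_s]\,\nu(dz),\tag{5}$$
where the $z_j$ are i.i.d. $\mathcal N(0,\sigma^2)$ under $\nu$. We write $p_s^\pm=\mathbb P(A_s,\iota=\pm1)$ and $p_s=p_s^++p_s^-$.

Put $t=\lceil L\rceil$, $M=\max_{j\le t+2}|\xi_j|$, and
$$\mathcal Z=[-\sigma L,\sigma L]^{t+3},\qquad\mathcal C=\{|\xi_j-\iota\theta|\le12L\text{ for all }j\le t+2\}.$$
For $j\le t+2$ we have $a^j=1+O(L^{-7})$ and $|\theta_j-\theta|\le\frac12$. The overshoot bound and the Gaussian maximal inequality give
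$$\mathbb P(\mathcal C^c)\le\mathbb P(|Z|>L-1)+2e^{-121L^2/(2L+8)}\le\sigma^{-60}.\tag{6}$$
They also give $\mathbb E[M^ie^{8L^2M/\sigma}]\le C\theta^i$ for $0\le i\le4$.

For $z\in\mathcal Z$ and $s\le t+2$ we have $\Lambda_s\le e^{2L^2M/\sigma}$. Using Cauchy–Schwarz for the second bound,
$$\Lambda_s=1+O(L^8/\sigma)\ \text{ on }\mathcal C,\qquad\mathbb E[M^2(1+\Lambda_s);\mathcal C^c]\le\sigma^{-29}.\tag{7}$$
In particular, $0<\mathbb E[\Lambda_s;A_s]\le2$.

### B. Instability of a Balanced Posterior

The amplification at each step depends on the posterior density at the edge of the window. The first lemma shows that this density cannot become small while the two lumps have nearly equal mass. Its proof uses the fact that diffusing and then cutting off equal masses preserves stochastic order, an idea familiar from particle systems with selection [13].

**Lemma 1.** *Let $t$ be sufficiently large and $1\le s\le t$. Let $\eta^+$ and $\eta^-$ be random walks with standard normal increments, whose starting points are nonnegative, independent of the increments, and stochastically dominated by $1+|Z|$. Let $\beta_j^\pm$ be numbers with $|\beta_j^++\beta_j^-|\le1$. Say that a walk survives to $j$ if $\eta_i^\pm\ge\beta_i^\pm$ for $1\le i\le j$, and let $q_j^\pm$ be the probability of this event. Let $f_j^\pm$ be the sub-probability density of $\eta_j^\pm$ on survival to $j-1$.*

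*If $|q_j^+-q_j^-|\le t^{-3}$ for all $j\le s$, then $f_s^\pm(\beta_s^\pm)\ge t^{-5/2}$.*

*Proof.* Put $u=\sqrt{(\log t)/3}\ge5$ and $B=u+2$.

**Step 1:** We show that, for either walk and $j\le s$,
$$\beta_i\le B\text{ for all }i<j\quad\Longrightarrow\quad f_j\ge t^{-5/2}\text{ on }[-B-1,B+1].\tag{8}$$
For $j\ge2$, require that $\eta_0\le2$, that $\eta_1\in[B,B+1]$, and that the next $j-2$ increments have nonnegative partial sums and total at most $1$. Some cyclic shift of any sequence with nonnegative total has nonnegative partial sums. The last requirement therefore has probability at least $ct^{-3/2}$.

Such a path survives to $j-1$ and ends in $[B,B+2]$. Hence, on the stated interval,
$$f_j\ge ct^{-3/2}\varphi(B+1)\varphi(2B+3)=t^{-7/3-o(1)}.$$
For $j=1$ we have the larger bound $\frac12\varphi(B+3)$.

**Step 2:** For an independent standard normal $W$ and every $x$, we claim that
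$$\mathbb P(|Z|+W\ge x+2u)\le\bar\Phi(x)+t^{-3}.\tag{9}$$
If $x\le0$, log-concavity of $\Phi$ gives
$$\mathbb P(|Z|+W<x+2u)\ge\mathbb P(|Z|\le u)\Phi(x+u)\ge\mathbb P(|Z|\le u)\,2\Phi(u)\Phi(x)\ge\Phi(x).$$
If $x\ge0$, the left side of (9) is at most $2\bar\Phi((x+2u)/\sqrt2)$. For $x\le4u$ this is at most $2\bar\Phi(x+1)\le\bar\Phi(x)$. For $x\ge4u$ it is at most $e^{-9u^2}=t^{-3}$.

**Step 3:** Let $G_j^\pm(x)$ be the probability of surviving to $j$ with $\eta_j^\pm\ge x$. Then $G_j^\pm=\min(\varphi*G_{j-1}^\pm,\,q_j^\pm)$. By (9),
$$(\varphi*G_0^+)(x+2u+1)\le(\varphi*G_0^-)(x)+t^{-3}.$$
Convolution preserves an inequality of this form. So does taking minima with $q_j^\pm$, by hypothesis. Thus
$$G_j^+(x+2u+1)\le G_j^-(x)+t^{-3},\qquad1\le j\le s,\tag{10}$$
and the same holds with the signs exchanged.

Suppose $j\le s$ is the first index at which a barrier exceeds $B$, say $\beta_j^+>B$. Apply (10) at $x=\beta_j^+-2u-1>3-B$. Since $G_j^+(\beta_j^+)=q_j^+$, we get
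$$q_j^--G_j^-(3-B)\le2t^{-3}.$$
But $\beta_j^-<1-B$, so by (8) the left side is at least $\int_{1-B}^{3-B}f_j^-\ge2t^{-5/2}$. This is a contradiction. All barriers therefore lie in $[-B-1,B]$, and (8) completes the proof. ∎

Call $z$ *balanced up to $s$* if $|m_j(z)|\le24L$ for $0\le j\le s$.

**Lemma 2.** *The functions $m_s$ are continuously differentiable in $z_0$. If $z\in\mathcal Z$ is balanced up to $s\le t$, then*
$$(-1)^s\frac{\partial m_s}{\partial z_0}\ge\frac{\theta^2}{2\sigma^2}L^{3s}.$$

*Proof.* **Step 1:** We derive a recursion for $y_s=\partial m_s/\partial z_0$. Let $\varphi_j$ be the density of $\xi_j-\xi_{j-1}$. Let $\xi^{j,x}$ be the path obtained by changing the $j$th increment so that the position at time $j$ is $x$. For a path functional $F$,
$$\mathbb E[F(\xi);|\xi_j-\mu|\ge\theta_j]=\int_{|x-\mu|\ge\theta_j}\mathbb E[\varphi_j(x-\xi_{j-1})F(\xi^{j,x})]\,dx.$$
By this formula and dominated convergence, the numerator and denominator of (4) are $C^1$ in $z_0$ and in the window centers. Induction on $s$ gives the first assertion.

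Put $x_j^\pm=m_{j-1}\pm\theta_j$. Let $F_{s,j}$ be $(\xi_s-m_s)\Lambda_s$ times the indicator of all constraints in $A_s$ except the $j$th. Differentiating $\mathbb E[(\xi_s-m_s)\Lambda_s;A_s]=0$ gives
$$y_s\,\mathbb E[\Lambda_s;A_s]=h_s-\sum_{j=1}^s\kappa_{s,j}\,y_{j-1},\tag{11}$$
where
$$h_s=\sigma^{-2}\mathbb E[(\xi_s-m_s)\xi_0\Lambda_s;A_s],\qquad\kappa_{s,j}=\sum_\pm\pm\,\mathbb E\big[\varphi_j(x_j^\pm-\xi_{j-1})F_{s,j}(\xi^{j,x_j^\pm})\big].$$
Under balance, the modified paths are bounded by $4M$. Since $\varphi_j\le1$, the moment bounds for $M$ give
$$|h_s|\le C\theta^2/\sigma^2,\qquad|\kappa_{s,j}|\le C\theta.\tag{12}$$

**Step 2:** We bound $\kappa_{s,s}$ from below for $s\ge1$. For $j\le s$, we have $|\xi_j-m_j-\iota\theta|\le36L$ on $\mathcal C$. Hence (4) and (7) give $\theta|p_j^+-p_j^-|\le37L$. Therefore
$$p_j^+-p_j^-=O(L^{-5}),\qquad p_0^\pm=\tfrac12+O(L^{-5}).$$
On $\mathcal C\cap\{\iota=\pm1\}$, the $j$th constraint reads $\pm\xi_j-\theta\ge\beta_j^\pm$, where $\beta_j^\pm=\pm m_{j-1}+\theta_j-\theta$. These barriers satisfy $|\beta_j^++\beta_j^-|\le1$.

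The joint law of the first $t$ increments of $\xi$ is within $O(L^{-6})$ of the standard Gaussian law in total variation. Also, $\sup|\varphi_s-\varphi|=O(L^{-7})$. Start the walks of Lemma 1 from the two overshoot laws. Then $p_j^\pm=p_0^\pm q_j^\pm+O(L^{-6})$, so $|q_j^+-q_j^-|=O(L^{-5})\le t^{-3}$. Lemma 1 gives
$$\mathbb E\big[\varphi_s(x_s^+-\xi_{s-1});A_{s-1}\cap\mathcal C\cap\{\iota=1\}\big]=p_0^+f_s^+(\beta_s^+)+O(L^{-6})\ge cL^{-5/2}.$$
Both signed integrands in $\kappa_{s,s}$ are nonnegative, because $\pm(x_s^\pm-m_s)\ge\theta/2$. On $\mathcal C$, the likelihood factor of the modified path is at least $\frac12$. Thus
$$\kappa_{s,s}\ge c\theta L^{-5/2}=cL^{7/2}.\tag{13}$$

**Step 3:** Since $|\xi_0|\ge\theta$, we have $(\xi_0-m_0)\xi_0\ge\theta^2/2$, and so $y_0\ge\theta^2/(2\sigma^2)$. Suppose that $-y_j/y_{j-1}\ge L^3$ for $1\le j<s$. By (12), the right side of (11) equals
$$-y_{s-1}\big(\kappa_{s,s}+O(1)+O(\theta L^{-3})\big)=-y_{s-1}\big(\kappa_{s,s}+O(L^3)\big).$$
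Now (13) and $0<\mathbb E[\Lambda_s;A_s]\le2$ give $-y_s/y_{s-1}\ge L^3$. The lemma follows by induction. ∎

**Proposition 1.** *A burst that follows a silence satisfies $\mathbb P(\ell>t+2)\le\sigma^{-19}$.*

*Proof.* By (6) and the Gaussian tail of the channel noise, the observed $z$ lies outside $\mathcal Z$ with probability at most $2\sigma^{-60}$. We split $\mathcal Z$ into two parts.

**Part 1: balanced sequences.** Fix $z_1,\dots,z_{t+2}$. Let $J_s$ be the set of $z_0\in J_{-1}:=[-\sigma L,\sigma L]$ for which $z$ is balanced up to $s$. On $J_{s-1}$, the function $(-1)^sm_s$ has positive derivative wherever its value lies in $[-24L,24L]$. It can therefore cross the levels $\pm24L$ only upward. By induction, each $J_s$ is an interval, possibly empty.

Lemma 2 bounds the length of $J_t$ by $96L\sigma^2\theta^{-2}L^{-3t}\le\sigma^{-20}$. Sequences balanced up to $t$ thus contribute at most $2\sigma^{-20}$ to (5).

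**Part 2: the remaining sequences.** Suppose $|m_s|>24L$ for some $s\le t$. By symmetry, take $m_s>24L$. We claim that $p_{t+2}\le\sigma^{-20}$. Otherwise, (4) and (7) give
$$\Big|m_j-\theta\,\frac{p_j^+-p_j^-}{p_j}\Big|\le13L,\qquad j\le t+2.\tag{14}$$
Then $24L<m_s\le\theta+13L$, so the silent window at step $s+1$ covers $[\theta-12L,\theta+12L]$. Hence $p_{s+1}^+\le\sigma^{-60}$, and (14) gives $|m_{s+1}+\theta|\le14L$. The next window then covers $[-\theta-12L,-\theta+12L]$. So $A_{s+2}\subset\mathcal C^c$, which by (6) contradicts $p_{t+2}>\sigma^{-20}$.

By the claim and (7), these sequences contribute at most $3\sigma^{-20}$ to (5). Adding the three contributions proves the proposition. ∎

### C. Upper Bound

We must also show that the rare long bursts end within a time polynomial in $\sigma$.

**Lemma 3.** *Let $T=\lceil\sigma^3\rceil$. For every burst, including the one at time $0$, and every $s\ge0$,*
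$$\mathbb E[e_{k+s}^2;\ell>s]\le\sigma^2\,\mathbb P(\ell>s),\qquad\mathbb P(\ell>s+T+1)\le(1-\sigma^{-5})\,\mathbb P(\ell>s).$$

*Proof.* Put $n=k+s$ and condition on $\{\ell>s\}$. This event is independent of $v_n$, $W_n$ and all later noises. Estimating $\delta_n$ by $d_n$ has error $-v_n$, which proves the first bound.

Let $x_0=e_n$ and $x_j=ax_{j-1}+W_{n+j-1}$. Let $\mathcal G$ be generated by $\mathcal F_n$ and $(x_j+v_{n+j})_{1\le j\le T}$. Put $\tilde e=x_T-\mathbb E[x_T\mid\mathcal G]$, so that $\mathbb E\tilde e^2\le\sigma^2$.

If $x_0$ were also known, the optimal estimate would be a Kalman filter, with a centered Gaussian error $\zeta$ of variance at most $\sigma^2$. Its prediction variances satisfy $V_1=1$ and $V_{j+1}=a^2\lambda_jV_j+1\le2\sigma^2$, where $\lambda_j=\sigma^2/(\sigma^2+V_j)$. The coefficient of $x_0$ in that estimate is $\lambda=\prod_{j=1}^Ta\lambda_j$, and
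$$\lambda^2\le\prod_{j=1}^Ta^2\lambda_j=\prod_{j=1}^T\frac{V_{j+1}-1}{V_j}\le2\sigma^2e^{-T/(2\sigma^2)}.$$
Since $\tilde e-\zeta=\lambda(x_0-\mathbb E[x_0\mid\mathcal G])$, we get $\mathbb E(\tilde e-\zeta)^2\le\lambda^2\sigma^2\le\sigma^{-2}$.

Suppose the second bound fails. Then $H=\{\ell>s+T\}$ has $\mathbb P(H^c)\le\sigma^{-5}$. On $H$, the decoder knows exactly $\mathcal G$ and the occurrence of $H$. So on $H$,
$$e_{n+T}=\tilde e-\mathbb E[\tilde e\mathbf 1_H\mid\mathcal G]/\mathbb P(H\mid\mathcal G).$$
Because $\mathbb E[\tilde e\mid\mathcal G]=0$,
$$\mathbb E[|e_{n+T}-\tilde e|;H]=\mathbb E\big|\mathbb E[\tilde e\mathbf 1_{H^c}\mid\mathcal G]\big|\le\sigma^{-3/2}.$$
Markov's inequality now gives
$$\mathbb P(H,\,|e_{n+T}|\le3)\ge\mathbb P(|\zeta|\le1)-\sigma^{-2}-\sigma^{-3/2}-\sigma^{-5}\ge c/\sigma.$$
On this event the next step is silent whenever $|W_{n+T}|\le1$. The burst therefore ends by then with probability at least $c/\sigma>\sigma^{-5}$, a contradiction. ∎

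**Theorem 1.** *Under Assumption 1, $D\le2L^{12}$ and $\rho\le3L^{12}/\sigma^2$.*

*Proof.* Fix a time $n$, and split $\mathbb Ee_n^2$ according to whether $n$ is silent or lies $s$ steps after the start of a burst. At a silent time, $e_n^2<\theta^2$.

Consider a burst that follows a silence, with $s\le t+1$. Optimality of the conditional mean and (7) give
$$\mathbb E[e_n^2;\ell>s]\le a^{2s}\mathbb E[\xi_s^2;\ell>s]\le\tfrac32\theta^2\,\mathbb P(\ell>s)+2\sigma^{-29}.$$
The events considered so far are disjoint, so together they contribute at most $\frac32\theta^2+1$.

By Proposition 1 and Lemma 3, the values $s\ge t+2$ contribute at most $\sigma^2\cdot\sigma^{-19}\cdot(T+1)\sigma^5\le1$. The contribution of the initial burst tends to zero as $n\to\infty$, by Lemma 3. Hence $D\le2\theta^2$. Finally, $\rho\le(a^2D+1)/\sigma^2$. ∎

**Corollary 1.** *There is a universal $\varepsilon_0>0$ such that, if $1<|a|\le1+\varepsilon_0$, then for every $\sigma>0$ some encoder $c_k=g\delta_k$ and some constant threshold achieve*
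$$D\le2(|a|-1)^{-3/2},\qquad\rho\le\exp\big(-(|a|-1)^{-1/8}\big).$$

*Proof.* A gain $g$ is equivalent to unit gain with noise level $\sigma/g$. Choose $g$ so that $\log(\sigma/g)=(|a|-1)^{-1/8}$, and apply Theorem 1. ∎

The control $U_k=-aY_k/b$ gives $X_{k+1}=ae_k+W_k$, so it stabilizes the plant at this SNR. There is no conflict with the limit $a^2-1$, which does not count information carried by transmission times.

### D. Lower Bound

We now drop Assumption 1. Let $1\le a\le2$, let $\sigma$, $\theta$ and the encoder be arbitrary, and suppose $D,\rho<\infty$.

Write $\langle\cdot\rangle$ for the limiting time average along a sequence of horizons on which the countably many averages below all converge. Shifting the time index does not change the average of an $o(k)$ sequence. This applies to probabilities and to first moments, since $\mathbb E|\delta_k|$ grows at most like $\sqrt k$. Note that $\langle\mathbb E\delta_k^2\rangle\le4(1+D)$.

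**Lemma 4.** *Let $H_k\in\mathcal F_k$, $s\ge1$, $u>0$ and $i\in\{0,1\}$. Then*
$$\big\langle\mathbb P(H_k,\ \gamma_{k+1}=\dots=\gamma_{k+s}=i,\ |\delta_{k+s+1}|\le u)\big\rangle\le\frac u{\sqrt s}\langle\mathbb P(H_k)\rangle+\sqrt{s\rho},\tag{15}$$
$$\big\langle\mathbb P(H_k,\ \gamma_{k+1}=\dots=\gamma_{k+s}=1)\big\rangle\ge\tfrac14e^{-8\theta\sqrt s\log(s+1)-144\theta^3\sqrt s}\langle\mathbb P(H_k)\rangle-\sqrt{s\rho}.\tag{16}$$

*Proof.* Consider an auxiliary loop with the same scheduler, encoder and decoder maps, but with outputs $d_j=v_j$ for $k<j\le k+s$. By the chain rule, the relative entropy of the true law with respect to the auxiliary law is $\sum_{j=k+1}^{k+s}\mathbb E[\gamma_jc_j^2]/(2\sigma^2)$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $\sqrt{s\rho}$. It remains to bound the auxiliary probabilities.

Condition on $e_k$, $\mathcal F_k$ and $v_{k+1},\dots,v_{k+s}$. Put $x_0=e_k$ and $x_j=ax_{j-1}+W_{k+j-1}$. As long as all decisions after time $k$ equal $i$, we have $\delta_{k+j}=x_j-\mu_j$ for constants $\mu_j$. Since $x_j$ is Gaussian with variance at least $j$,
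$$\mathbb P(|x_j-\mu_j|\le u)\le u/\sqrt j.$$
This proves (15).

For (16), take $i=1$ and let $\mathcal I=\{1\le j\le s:|x_j-\mu_j|<\theta\}$. Its expected size is at most $2\theta\sqrt s$. With $n=4\theta\sqrt s$, some fixed set $I$ of size at most $n$ therefore has $\mathbb P(\mathcal I=I)\ge\frac12(s+1)^{-n}$.

Adding $2\theta$ to $x_j$ for each $j\in I$ maps this event into $\{\mathcal I=\emptyset\}$, on which all $s$ decisions are transmissions. The map translates the disturbance vector by some $h$ with $\|h\|^2\le36\theta^2n$. For a standard Gaussian vector, Cauchy–Schwarz gives $\mathbb P(E+h)\ge\mathbb P(E)^2e^{-\|h\|^2}$. This proves (16). ∎

The next lemma is the only place in this subsection where the decoder must be a conditional mean. It limits how far the posterior can spread during a burst. Define
$$E_{k,s}=\{\gamma_k=0,\ \gamma_{k+1}=\dots=\gamma_{k+s}=1\},$$
$$P_s=\langle\mathbb P(E_{k,s})\rangle,\qquad w_s=\langle\mathbb E[|\delta_{k+s+1}|;E_{k,s}]\rangle.$$

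**Lemma 5.** *For $s\ge1$, $\;w_s\le2\theta P_s+2\sqrt{(1+D)\rho}$.*

*Proof.* Let $\bar r_n=\mathbb E[\delta_n\mid\mathcal F_{n-1},\gamma_n=1]$ be the correction that ignores the newest channel output. On $\{\gamma_n=1\}$, write $\operatorname{sign}(r_n-\bar r_n)=\psi(d_n)$, where the function $\psi$ depends on $\mathcal F_{n-1}$. Its Gaussian average $\Psi(x)=\int\psi(x+\sigma v)\varphi(v)\,dv$ satisfies $|\Psi(x)-\Psi(0)|\le|x|/\sigma$. Since $\Psi(0)$ is $\mathcal F_{n-1}$-measurable,
$$\mathbb E[\gamma_n|r_n-\bar r_n|]=\mathbb E[\gamma_n(\delta_n-\bar r_n)\psi(d_n)]=\mathbb E\big[\gamma_n(\delta_n-\bar r_n)(\Psi(c_n)-\Psi(0))\big].$$
Cauchy–Schwarz gives
$$\langle\mathbb E[\gamma_n|r_n-\bar r_n|]\rangle\le2\sqrt{(1+D)\rho}.\tag{17}$$

Now put $n=k+s+1$ and $\Delta=\mathbb P(E_{k,s})-\mathbb P(E_{k,s+1})$. On $E_{k,s}$, time $n-1$ is a transmission, so $\mathbb E[\delta_n\mid\mathcal F_{n-1}]=0$. Hence
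$$\mathbb E[|\bar r_n|;E_{k,s+1}]=\mathbb E\Big[\big|\mathbb E[(1-\gamma_n)\delta_n\mid\mathcal F_{n-1}]\big|;E_{k,s}\Big]\le\theta\Delta.$$
Also, $\mathbb E[|\delta_n|;E_{k,s}\setminus E_{k,s+1}]\le\theta\Delta$. By Jensen's inequality and $a\ge1$,
$$\mathbb E[|\delta_{n+1}|;E_{k,s+1}]\ge\mathbb E[|e_n|;E_{k,s+1}]\ge\mathbb E[|\delta_n|;E_{k,s}]-2\theta\Delta-\mathbb E[|r_n-\bar r_n|;E_{k,s+1}].$$
Average over $k$, and sum over the indices $s,s+1,\dots$. For a fixed end time $n$, the events $E_{n-j,j}$ are disjoint. The last terms therefore sum to at most the bound in (17). For the same reason $\sum_jw_j\le\langle\mathbb E|\delta_k|\rangle<\infty$, so $w_j\to0$. The claim follows. ∎

**Theorem 2.** *Let $1\le|a|\le2$. For every $\sigma>0$, every threshold and every encoder with $D<\infty$,*
$$\rho\ge\exp\big(-C(1+D)^8\big).$$
*In particular, for the linear encoder and large $\sigma$, every threshold has $D\ge c(\log\sigma)^{1/8}$.*

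*Proof.* Put $\Gamma=65(1+D)$.

**Step 1:** We bound the threshold and the frequency of silence. Let $s_0=\lceil256(1+D)\rceil$. We may assume $s_0\rho\le1/16$, since otherwise the claim holds. Apply (15) with $u=4\sqrt{1+D}$, together with Chebyshev's inequality. A run of $s_0$ decisions equal to $i$ then has average probability at most $3/4$, for each $i$.

Silences and transmissions therefore each have frequency at least $1/(4s_0)$. It follows that $\theta^2/(4s_0)\le4(1+D)$, and so
$$\theta\le\Gamma,\qquad P_0\ge1/(16\Gamma).$$

**Step 2:** We show that long bursts must be exponentially rare. Let $\tau=\lceil256\Gamma^2\rceil$ and $s\ge\tau$. By Lemma 5 and Markov's inequality, the part of $E_{k,s}$ on which $|\delta_{k+s+1}|>4\Gamma$ has average probability at most $P_s/2+\sqrt\rho$. By (15), started at time $k+s-\tau$, the other part has average probability at most $P_{s-\tau}/4+\sqrt{\tau\rho}$. Thus $P_s\le P_{s-\tau}/2+4\sqrt{\tau\rho}$, and
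$$P_{i\tau}\le2^{-i}+8\sqrt{\tau\rho},\qquad i\ge1.\tag{18}$$

**Step 3:** Take $i=\lceil C_1\Gamma^8\rceil$ and $s=i\tau$, with $C_1$ a large constant. The exponent in (16) is then at most $C\sqrt{C_1}(\log C_1)\Gamma^8$ in absolute value. For a sufficiently large universal $C_1$, (16) and Step 1 give
$$P_s\ge e^{-i/2}-\sqrt{s\rho}.$$
Together with (18), this yields $9\sqrt{s\rho}\ge e^{-i/2}-2^{-i}$, which proves the first claim. For the linear encoder, $\rho\le4(1+D)/\sigma^2$, which gives the second. ∎

**Remark 1.** Lemma 1(ii) of [1] states that the error has zero conditional mean at silent times too. We have not used that statement, and it fails under Assumption 1 with $a=1$. If it held, then $\bar r_n=0$ for all $n\ge1$, and (17) and Theorem 1 would give $\langle\mathbb E|r_n|\rangle=O(L^{12}/\sigma)$. Summing (2) over $s$ steps gives
$$\sqrt{2s/\pi}\le2\sqrt D+s\langle\mathbb E|r_n|\rangle,$$
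which would be false for $s=\lceil L^{13}\rceil$. Silence therefore does move the conditional mean, in contrast to the noiseless case.

## IV. Mean-Field Games

As in [1], replace the population average in (1) by a deterministic trajectory $\bar X$. A *mean-field equilibrium* consists of such a trajectory and a control policy for each type. Each policy must be optimal against $\bar X$, and $\bar X_k$ must equal the resulting population mean of $X_k$.

For a given type, let $K>0$ solve $K=Q+a^2KR/(R+b^2K)$, and put
$$\Pi=\frac{abK}{R+b^2K},\qquad\chi=(R+b^2K)\Pi^2.$$
Under every control policy, the controller's information at time $k$ is generated by $r_0,\dots,r_k$. Its best estimate of the state is $\hat X_k=Y_k+\mathbb E[e_k\mid r_0,\dots,r_k]$.

**Theorem 3.** *Consider the game of Section II, with zero-mean initial states and the linear encoder.*

*(i) For every $\theta\ge0$, the trajectory $\bar X\equiv0$ and the policies $U_k=-\Pi\hat X_k$ form a mean-field equilibrium. Its cost $J(\theta)$ is at most $K+\chi D$, which is the cost of the policy $U_k=-\Pi Y_k$ of [1]. For fixed parameters, the equilibrium policies form an $O(1/N)$-Nash equilibrium of the $N$-agent game among decentralized control policies.*

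*(ii) For large $\sigma$ and a type with $1\le|a|\le1+L^{-8}$,*
$$J(0)\ge K+\chi(\sigma-\tfrac12),\qquad J(L^6)\le K+2\chi L^{12}.$$

*(iii) For large $\sigma$ and a type with $|a|=1$, $\;J(\theta)\ge K+c\chi L^{1/16}$ for every $\theta$.*

*Proof.* (i) Completing the square gives
$$\mathbb E[QX_k^2+RU_k^2]=K+K\,\mathbb E[X_k^2-X_{k+1}^2]+(R+b^2K)\,\mathbb E(U_k+\Pi X_k)^2.\tag{19}$$
The error $X_k-\hat X_k$ does not depend on the policy and is orthogonal to the controller's information. Let $\hat D\le D$ be the upper limit of its time-averaged second moment.

For any policy of finite cost and large $T$, the interval $[T,(1+\varepsilon)T]$ contains a horizon at which $\mathbb EX^2=O(1/\varepsilon)$. Summing (19) up to such horizons and letting $\varepsilon\to0$ shows that the cost is at least $K+\chi\hat D$.

Next, $\mathbb Ee_k^2\le\theta^2+\sigma^2$ and $|a-b\Pi|<1$. Hence both $-\Pi\hat X_k$ and $-\Pi Y_k$ keep $\mathbb EX_k^2$ bounded. By (19), their costs are $K+\chi\hat D$ and $K+\chi D$. The first policy also gives $\mathbb EX_{k+1}=(a-b\Pi)\mathbb EX_k=0$, which is the consistency condition.

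In the finite game, the other agents' states have zero mean and bounded second moments, and they are independent of a deviating agent's state. That agent's cost is therefore at least $(1-1/N)^2J(\theta)$. Without deviation it is at most $J(\theta)+O(1/N)$.

(ii) At $\theta=0$ we have $\hat X=Y$. The two bounds follow from (3) and Theorem 1.

(iii) Let $\tilde D\le\hat D$ be the upper limit of the time average of $\mathbb E\operatorname{Var}(\delta_k\mid\mathcal F_k)$. Then $D\le\theta^2+\tilde D$.

During silences at times $k+1,\dots,k+s$, the conditional mean is determined by $\mathcal F_k$. As in the proof of (15), the average probability of such a run is at most $u/\sqrt s+\tilde D/u^2$ for every $u>0$. This is at most $1/4$ for $u=3(1+\tilde D)^{1/2}$ and $s=\lceil576(1+\tilde D)\rceil$.

So, with average probability at least $1/2$, the interval $(k,k+2s]$ contains two successive transmissions $i<j$. Taking $a=1$, these satisfy $\theta\le|e_i|+|W_i+\dots+W_{j-1}|$. Bound $e_i^2$ by the sum of $\gamma_ne_n^2$ over the interval, and apply Doob's inequality to the disturbances. This gives $\theta^2/2\le4s\tilde D+Cs$.

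Hence $D\le C(1+\tilde D)^2$, and Theorem 2 yields $\hat D\ge\tilde D\ge cL^{1/16}$. ∎

## V. Conclusion

We have determined, up to the exponent, how the best error of the loop in [1] grows with the channel noise for scalar integrators with the linear encoder. It lies between $c(\log\sigma)^{1/8}$ and $2(\log\sigma)^{12}$, whereas transmitting at every step gives about $\sigma$. Raising the threshold from zero can therefore lower the equilibrium cost by an unbounded factor. The same mechanism stabilizes weakly unstable scalar plants far below the SNR limit for uninterrupted transmission.

These results are asymptotic. Our constant $\sigma_0$ is very large, and we make no claim about moderate noise levels or about the parameters simulated in [1]. The exact exponent, the least SNR for a fixed unstable pole, and the vector case remain open.
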